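\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\spec}{\operatorname{spec}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Spurious limits of conjugate gradients]{Spurious limits of the conjugate gradient method with unbounded operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a non-negative self-adjoint operator $A$, the conjugate gradient iterates for $Af=g$ are known to converge to a solution if the initial error is quasi-analytic. We study their limit when datum and initial guess are only $A$-smooth. The limit exists, and it either solves the equation or lies outside $\cD(A^{3/2})$. For every unbounded $A$ the exponent $3/2$ is optimal. The non-zero limiting errors are then dense among the finite-energy vectors orthogonal to $\ker A$, and they are residual exactly when the spectrum contains no half-line. If $A$ has $O(t^\alpha)$ spectral points below $t$, with $0<\alpha<1$, then every vector orthogonal to $\ker A$ whose regularity lies in an explicit window is a limiting error. Both ends of the window are sharp for regularly spaced eigenvalues. For the Dirichlet Laplacian on an interval, a non-zero piecewise smooth function in $H^1_0$ is a limiting error if and only if it is not in $\cD(A^{3/2})$. The initial error can then be taken in any log-convex growth class that violates Carleman's condition on the half-line.
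\end{abstract}

\maketitle

\section{Introduction}

This work asks what the conjugate gradient method computes when it is applied to an unbounded operator and fails to solve the equation.

The setting is the inverse linear problem
\begin{equation}\label{eq:problem}
 Af=g\,,\qquad g\in\ran A\,,
\end{equation}
for a non-negative self-adjoint operator $A$ on a real or complex Hilbert space $\cH$. Given an initial guess $f^{[0]}$, let $f$ be the solution closest to it. For a parameter $\xi\geqslant0$, the \emph{$\xi$-iterate} $f^{[N]}$ is the minimiser of $\|A^{\xi/2}(h-f)\|$ over
\[
 h\in f^{[0]}+\mathrm{span}\{A^k(Af^{[0]}-g)\,|\,0\leqslant k<N\}\,.
\]
The choice $\xi=1$ gives the method of Hestenes and Stiefel \cite{HS}, and $\xi=2$ the minimal residual method. All iterates are defined when $g$ and $f^{[0]}$ are \emph{smooth}, that is, when they belong to $C^\infty(A)=\bigcap_n\cD(A^n)$.

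For bounded $A$ the iterates converge to $f$, by the theory of Nemirovskiy and Polyak \cite{NP}. Caruso and Michelangeli \cite[Theorem 2.4, Corollary 2.5]{CM} extended this to unbounded $A$, provided that the initial error $e=f^{[0]}-f$ is quasi-analytic: $\sum_n\|A^ne\|^{-1/n}=\infty$. For data that are merely smooth they showed that the error stays bounded, and that the underlying moment problem can be indeterminate \cite[Remark 4.5, Proposition 4.8]{CM}. The link between determinacy and Krylov solvability was developed further in \cite{C}.

Two more facts can be drawn from the classical moment problem \cite{St,Akh,Si,Be}, and we do not claim them as new. First, Carleman's condition on the half-line, which is weaker than quasi-analyticity, already ensures convergence to $f$. Second, in the indeterminate case the polynomials of the method converge to an entire function. These results start from $e$. To our knowledge, the set of wrong limits that a \emph{given} operator can produce has not been studied. If that set were small, or consisted of smooth vectors, a useful weakened form of the convergence theorem might survive for all smooth data.

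We show that the opposite is true. A wrong limit is never smooth, although all the iterates are: for $\xi=1$ it lies outside $\cD(A^{3/2})$. Below this ceiling every order of regularity compatible with finite energy occurs, for every unbounded $A$. When the spectrum is sparse enough, there is a window of orders in which \emph{every} vector orthogonal to $\ker A$ is a limiting error, and we determine that window for regularly spaced eigenvalues.

For instance, consider $-f''=0$ on $(0,\pi)$ with $f(0)=f(\pi)=0$. Starting from smooth initial guesses that satisfy all the compatibility conditions, conjugate gradients can converge to the parabola $s(\pi-s)$, or to any polygonal function vanishing at the endpoints. They cannot converge to a non-zero natural cubic spline. The parabola and the polygons are reached from every log-convex growth class in which Carleman's condition fails.

Our approach is to run the algorithm backwards. The limits of the Ritz values must be zeros of a Cauchy transform built from the limiting error alone, and each zero carries a natural weight. We prove that the weights of the zeros used by the algorithm have infinite sum. Conversely, from a sequence of zeros with weights bounded below we build an initial guess.

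The necessary condition is a form of Hamburger's divergence condition for canonical solutions of the moment problem. That condition is known to be insufficient for the density of polynomials (see \cite{BoS}), so the converse needs a separate argument. In finite dimension, convergence \emph{curves} of the conjugate gradient and Lanczos methods can be prescribed \cite{HS,Sc,Me}, but the limit of conjugate gradients is then always a solution. Domains of indeterminate Jacobi operators are studied in \cite{BS}; there the moment sequence is fixed, whereas here it is the unknown.

Section \ref{sec:main} contains the set-up and the statements. Section \ref{sec:tech} establishes the necessary condition and the sufficient one. The abstract theorems are proved in Section \ref{sec:proofs}, and the Laplacian on an interval is treated in Section \ref{sec:model}.

\section{Set-up and main results}\label{sec:main}

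Throughout, $A=A^*\geqslant0$ has spectral measure $E$, and $\xi\geqslant0$ is fixed. We work in the Hilbert space
\[
 \cH_\xi:=\cD(A^{\xi/2})\cap(\ker A)^\perp,\qquad\|w\|_\xi^2:=\|w\|^2+\|A^{\xi/2}w\|^2 .
\]
To $w\in\cH_\xi$ we associate a finite measure on $(0,\infty)$ and an order of regularity:
\[
 \ud\tau_w(\lambda):=\lambda^\xi\,\ud\langle w,E(\lambda)w\rangle\,,\qquad r(w):=\sup\{\sigma\geqslant0\,|\,w\in\cD(A^{\sigma/2})\}\,.
\]
For a Laplacian, $r(w)$ is the critical Sobolev exponent of $w$, boundary conditions included.

For smooth data one has $e\in C^\infty(A)\cap(\ker A)^\perp$ and
\[
 f^{[N]}-f=s_N(A)e\,,
\]
where $s_N$ minimises $\int p^2\,\ud\tau_e$ among the real polynomials $p$ of degree at most $N$ with $p(0)=1$ \cite[Propositions 2.1 and 3.3]{CM}.

We call a vector $w\neq0$ \emph{spurious} if $s_N(A)e\to w$ for some $e\in C^\infty(A)\cap(\ker A)^\perp$. This notion depends on $A$ and $\xi$ only. If $w$ is spurious, then for \emph{every} smooth $g\in\ran A$ and every solution $f$, the initial guess $f+e$ leads to the limit $f+w$. The same limiting error arises from $f^{[0]}=0$ with the datum $g=-Ae$.

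The first theorem is what remains of the convergence theorem for arbitrary smooth data. Its new part is the second sentence.

\begin{theorem}\label{thm:ceiling}
Let $g\in\ran A\cap C^\infty(A)$ and $f^{[0]}\in C^\infty(A)$. Then the $\xi$-iterates converge in the graph norm of $A^{\xi/2}$. Their limit either equals $f$ or does not belong to $\cD(A^{1+\xi/2})$.
\end{theorem}

In particular, $\xi\leqslant r(w)\leqslant\xi+2$ for every spurious $w$. No unbounded operator admits a better statement.

\begin{theorem}\label{thm:all}
Let $A$ be unbounded.
\begin{itemize}
\item[(i)] For each $r\in[\xi,\xi+2]$, the spurious vectors with $r(w)=r$ are dense in $\cH_\xi$.
\item[(ii)] The set of spurious vectors is residual in $\cH_\xi$ if $\spec A$ contains no half-line, and is meagre otherwise.
\end{itemize}
\end{theorem}

For a sparse spectrum, regularity alone can force a vector to be spurious. Multiplicities play no role in the next statement.

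\begin{theorem}\label{thm:window}
Let $A$ be unbounded, let $0<\alpha<1$, and assume that $\spec A\cap[0,t]$ has $O(t^\alpha)$ points as $t\to\infty$.
\begin{itemize}
\item[(i)] A vector $w\in\cH_\xi$ is spurious whenever, as $t\to\infty$,
\begin{equation}\label{eq:tail}
 \tau_w((t,\infty))=O(t^{-\alpha})\qquad\text{and}\qquad\tau_w((t,\infty))\neq o(t^{\alpha-2})\,.
\end{equation}
In particular, every $w\in\cH_\xi$ with $\xi+\alpha<r(w)<\xi+2-\alpha$ is spurious.
\item[(ii)] Assume in addition that the distinct eigenvalues $\lambda_1<\lambda_2<\cdots$ satisfy $\lambda_{k+1}-\lambda_k\asymp\lambda_k^{1-\alpha}$ for large $k$. Then for each
\[
 r\in(\xi,\xi+\alpha)\cup(\xi+2-\alpha,\xi+2)
\]
there is $w\in\cH_\xi$ with $r(w)=r$ that is not spurious.
\end{itemize}
\end{theorem}

\begin{remark}
Both parts apply, with $\alpha=\frac12$, to the Dirichlet Laplacian on an interval and to the Laplacian on a sphere of any dimension. For $\xi=1$ the orders of the spurious vectors then fill $[1,3]$. The interval $(\frac32,\frac52)$ is the largest open subset of $[1,3]$ on which all vectors of $\cH_1$ of the given order are spurious. For $-\Delta$ on $L^2(\mathbb R^d)$ the spurious vectors are dense but meagre.
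\end{remark}

Finally, in a model problem we identify all the piecewise smooth spurious vectors, and we reach them from initial errors arbitrarily close to Carleman's threshold. By \emph{piecewise smooth} we mean $C^\infty$ on each of finitely many closed intervals covering $[0,\pi]$.

\begin{theorem}\label{thm:model}
Let $A$ be the Dirichlet Laplacian on $L^2(0,\pi)$, let $\xi=1$, and let $w\in H^1_0(0,\pi)$ be non-zero and piecewise smooth.
\begin{itemize}
\item[(i)] The function $w$ is spurious if and only if $w\notin\cD(A^{3/2})$, that is, if and only if its odd $2\pi$-periodic extension is not of class $C^2$.
\item[(ii)] If $w$ is spurious, and $0<\kappa_1\leqslant\kappa_2\leqslant\cdots$ satisfy $\sum_n\kappa_n^{-1}<\infty$, then $w$ is the limiting error for some initial error $e$ such that
\begin{equation}\label{eq:class}
 \|A^ne\|\leqslant C\,(\kappa_1\cdots\kappa_n)^2\qquad\forall n\geqslant1\,.
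\end{equation}
\end{itemize}
\end{theorem}

If instead $\sum_n\kappa_n^{-1}=\infty$, then \eqref{eq:class} forces convergence to the solution (Remark \ref{rem:Carleman}). Thus a class of the form \eqref{eq:class} produces either no wrong limit at all, or every piecewise smooth one that Theorem \ref{thm:ceiling} allows.

\section{Intermediate technical facts}\label{sec:tech}

We write $\PP$ for the real polynomials and $\PP_N$ for those of degree at most $N$. The letters $c,C$ denote positive constants that may change from line to line. For $w\in\cH_\xi\setminus\{0\}$ set
\[
 \phi_x(\lambda):=\frac{\lambda}{\lambda-x}\,,\qquad G_w(x):=\int\phi_x\,\ud\tau_w\,,
\]
and
\[
 Z(w):=\{x>0\,|\,\tau_w(\{x\})=0\,,\ \phi_x\in L^2(\tau_w)\,,\ G_w(x)=0\}\,.
\]
The \emph{weight} of a point $x\in Z(w)$ is
\[
 \beta_w(x):=\|\phi_x\|_{L^2(\tau_w)}^{-2}\,.
\]
The conditions defining $Z(w)$ are those of the Aronszajn--Donoghue description of the eigenvalues of a rank-one perturbation \cite{Do}.

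Let us begin with the direct problem.

\begin{proposition}\label{prop:direct}
Let $e\in C^\infty(A)\cap(\ker A)^\perp$. Then $s_N(A)e$ converges in $\cH_\xi$. If the limit $w$ is not zero, there is an infinite set $X\subset Z(w)$ with $\sum_{x\in X}x^{-1}<\infty$ such that
\[
 w=D(A)e\,,\qquad D(\lambda):=\prod_{x\in X}\Big(1-\frac\lambda x\Big)\,,
\]
and the following hold.
\begin{itemize}
\item[(i)] $|xD'(x)|\geqslant c\,\beta_w(x)^{-1/2}$ for all $x\in X$.
\item[(ii)] $\sum_{x\in X}\beta_w(x)=\infty$.
\item[(iii)] Some measure on $[0,\infty)$ other than $\tau_e$ has the same moments as $\tau_e$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\ud\mu:=\ud\langle e,E(\lambda)e\rangle$ and $\nu:=\tau_e$. In this proof, norms and scalar products of functions are those of $L^2(\nu)$. If $\mu$ has finite support, the iteration terminates and $w=0$.

Otherwise, $s_N$ is the orthogonal projection of $1$ onto $(\lambda\PP_{N-1})^\perp$. Hence $s_N$ converges in $L^2(\nu)$ to the projection $s_\infty$ of $1$ onto $(\lambda\PP)^\perp$. The $s_N$ are the orthogonal polynomials of $\lambda\,\ud\nu$. They have zeros $0<x_{N,1}<\cdots<x_{N,N}$, and $x_{N,k}$ decreases with $N$ \cite[Proposition 3.6]{CM}. In particular $\delta_N:=\sum_kx_{N,k}^{-1}$ increases.

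\emph{Step 1: convergence.} As in \cite{NP}, we divide out the first zero, setting $q_N:=s_N/(1-\lambda/x_{N,1})$. Then $q_N-s_N\in\lambda\PP_{N-1}$, and $s_Nq_N\leqslant0$ to the right of $x_{N,1}$. On $[0,x_{N,1}]$ we have $0\leqslant q_N\leqslant1$ and $0\leqslant s_N\leqslant\exp(-\lambda\delta_N)$. Therefore
\begin{equation}\label{eq:NP}
 \|s_N\|^2=\int s_Nq_N\,\ud\nu\leqslant\int_{(0,x_{N,1}]}\exp(-\lambda\delta_N)\,\ud\nu\,.
\end{equation}

Suppose that $s_\infty=0$. For $0<\varepsilon\leqslant x_{N,1}$,
\[
 \int s_N^2\,\ud\mu\leqslant\mu((0,\varepsilon])+\varepsilon^{-\xi}\|s_N\|^2 .
\]
If $\inf_Nx_{N,1}>0$, let $N\to\infty$ and then $\varepsilon\to0$. If $x_{N,1}\to0$, take $\varepsilon=x_{N,1}$; by \eqref{eq:NP} the right-hand side is at most $2\mu((0,x_{N,1}])$. In both cases $s_N(A)e\to0$ in $\cH_\xi$.

From now on let $s_\infty\neq0$. By \eqref{eq:NP}, $\delta_N$ is bounded. Hence $x_{N,k}\downarrow x_k>0$ with $\sum_kx_k^{-1}<\infty$, and
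\[
 s_N\to D:=\prod_k(1-\lambda/x_k)
\]
locally uniformly in $\mathbb C$. Thus $s_\infty=D$ almost everywhere. The convergence also holds in $L^2(\mu)$, because it is uniform on $[0,1]$ and $\mu\leqslant\nu$ on $[1,\infty)$. So $s_N(A)e\to w:=D(A)e\neq0$ in $\cH_\xi$, and $\tau_w=D^2\nu$.

\emph{Step 2: the zeros.} The polynomials $\psi_{N,k}:=\phi_{x_{N,k}}s_N$ belong to $\lambda\PP_{N-1}$. They are mutually orthogonal, since for $k\neq l$ the product $\psi_{N,k}\psi_{N,l}$ is $s_N$ times an element of $\lambda\PP_{N-1}$.

As $N\to\infty$, $\psi_{N,k}$ converges locally uniformly to the entire function $\psi_k:=\phi_{x_k}D$. It also converges in $L^2(\nu)$, because on $[2x_{k,k},\infty)$ the factors $\phi_{x_{N,k}}$ are bounded and converge uniformly. Consequently the $\psi_k$ lie in $\overline{\lambda\PP}$, are mutually orthogonal, and are orthogonal to $D$. Moreover $\tau_w(\{x_k\})=0$ and
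\begin{equation}\label{eq:psi}
 0<\|\phi_{x_k}\|_{L^2(\tau_w)}\leqslant\|\psi_k\|\,,\qquad G_w(x_k)=\langle\psi_k,D\rangle=0\,.
\end{equation}
Thus $x_k\in Z(w)$. The $x_k$ are distinct, since the $\psi_k$ are orthogonal and non-zero. Let $X:=\{x_k\,|\,k\geqslant1\}$.

\emph{Step 3: the weights.} Put $c_{N,k}:=(x_{N,k}s_N'(x_{N,k}))^{-1}$, which tends to $c_k:=(x_kD'(x_k))^{-1}$. Lagrange interpolation gives
\begin{equation}\label{eq:Lagrange}
 p=\sum_{k=1}^Nc_{N,k}\,p(x_{N,k})\,\psi_{N,k}\qquad\forall p\in\lambda\PP_{N-1}\,.
\end{equation}
Take $p=1-s_N$ or $p=\lambda^j$, multiply by $\psi_{N,k}$, integrate, and let $N\to\infty$. We find
\begin{equation}\label{eq:coeff}
 \langle1,\psi_k\rangle=c_k\|\psi_k\|^2,\qquad\langle\lambda^j,\psi_k\rangle=c_kx_k^j\|\psi_k\|^2\quad(j\geqslant1)\,.
\end{equation}
The first identity yields $|c_k|\,\|\psi_k\|\leqslant\|1\|$. Together with \eqref{eq:psi}, this proves (i).

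Fix a compact interval $I\subset(0,\infty)$ with $\int_ID^2\,\ud\nu>0$. On $I$ we have $|\phi_x|\geqslant c/x$ for all $x\geqslant x_1$. Hence $\|\psi_{N,k}\|\geqslant c/x_{N,k}$ for all large $N$ and all $k\leqslant N$. Fix $j\geqslant1$. By \eqref{eq:Lagrange} with $p=\lambda^{j+2}$ and orthogonality,
\[
 |c_{N,k}|\,x_{N,k}^{j+2}\,\|\psi_{N,k}\|\leqslant\|\lambda^{j+2}\|\,,\qquad\text{so that}\qquad|c_{N,k}|\,x_{N,k}^j\leqslant C_j/x_k\,.
\]
Comparing the coefficients of $\lambda^N$ in \eqref{eq:Lagrange} with $p=\lambda^j$ gives $\sum_kc_{N,k}x_{N,k}^j=0$ for $N>j$. By dominated convergence, $\sum_kc_kx_k^j=0$.

If $\sum_k\|\psi_k\|^{-2}$ were finite, $h:=\sum_k\|\psi_k\|^{-2}\psi_k$ would be a non-zero element of $\overline{\lambda\PP}$. But \eqref{eq:coeff} would give $\langle\lambda^j,h\rangle=\sum_kc_kx_k^j=0$ for every $j\geqslant1$, a contradiction. So the series diverges, and (ii) follows from \eqref{eq:psi}.

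Finally, $s_N,\psi_{N,1},\dots,\psi_{N,N}$ is an orthogonal basis of $\PP_N$ that is also, up to normalisation, the Lagrange basis for the nodes $0,x_{N,1},\dots,x_{N,N}$. Hence a positive measure on these nodes has the moments of $\nu$ up to order $2N$, and has mass $\|s_N\|^2\geqslant\|D\|^2$ at the origin. A weak limit point of these measures has all the moments of $\nu$ and an atom at $0$. This proves (iii).
\end{proof}

We turn to the inverse problem, which is the main step.

\begin{proposition}\label{prop:inverse}
Let $w\in\cH_\xi\setminus\{0\}$, and assume that
\begin{equation}\label{eq:suff}
 \text{there are $x_k\in Z(w)$ with $x_k\to\infty$ and $\inf_k\beta_w(x_k)>0$.}
\end{equation}
\begin{itemize}
\item[(i)] Then $w$ is spurious.
\item[(ii)] Assume also that there are $L,K>0$ such that, for all large $t$,
\begin{equation}\label{eq:thick}
 \text{some $y\in[t,t+L]$ has $y^2\in Z(w)$ and $\beta_w(y^2)\geqslant y^{-K}$.}
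\end{equation}
If $0<\kappa_1\leqslant\kappa_2\leqslant\cdots$ and $\sum_n\kappa_n^{-1}<\infty$, then $w$ is the limiting error for some $e$ satisfying \eqref{eq:class}.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\tau:=\tau_w$. We shall take $e=D(A)^{-1}w$, where $D=\Lambda F$ has its zeros in $Z(w)$. The factor $\Lambda$ serves to identify the limit, and $F$ to produce the bound \eqref{eq:class}.

\emph{Step 1: the lacunary factor.} Passing to a subsequence, assume that $x_1\geqslant16$ and $x_{k+1}\geqslant4x_k$. Set
\[
 \Lambda_n(\lambda):=\prod_{k\leqslant n}(1-\lambda/x_k)\,,\qquad\Lambda:=\Lambda_\infty\,.
\]
For every $j$, and all large $t$ at distance at least $1$ from all the $\sqrt{x_k}$,
\begin{equation}\label{eq:Lambda}
 |\Lambda(t^2)|\geqslant t^j .
\end{equation}
Indeed, let $x_l\leqslant t^2<x_{l+1}$. The factors with $k>l+1$ have product at least $\prod_{i\geqslant1}(1-4^{-i})$. Those with $k=l,l+1$ have modulus at least $1/(2t)$. Those with $k<l$ have modulus at least $3t^2/(4x_k)\geqslant3$.

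We claim that
\begin{equation}\label{eq:weak}
 \Lambda_n/\Lambda\to1\quad\text{weakly in }L^2(\tau)\,.
\end{equation}
For $n<M$, expansion in partial fractions gives
\begin{equation}\label{eq:pf}
 \frac{\Lambda_n}{\Lambda_M}=1+\sum_{n<k\leqslant M}d_k\phi_{x_k}\,,\qquad d_k:=-\prod_{\substack{n<l\leqslant M\\ l\neq k}}\Big(1-\frac{x_k}{x_l}\Big)^{-1}.
\end{equation}
Here $|d_k|\leqslant C\,3^{n-k}$, and the $\phi_{x_k}$ are bounded in $L^2(\tau)$ by \eqref{eq:suff}. So $\Lambda_n/\Lambda_M$ is bounded in $L^2(\tau)$, uniformly in $n$ and $M$. By Fatou's lemma the sequence $\Lambda_n/\Lambda$ is bounded too. It tends to $1$ almost everywhere, whence \eqref{eq:weak}.

\emph{Step 2: the regular factor.} For part (i), put $F=F_n=P=P_n=1$ and $Y=\emptyset$, and go to Step 3. For part (ii) we discretise a logarithmic potential, a standard device (see, e.g., \cite{Ko}). For $n\leqslant\infty$ let
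\[
 P_n(\lambda):=\prod_{i\leqslant n}\Big(1+\frac\lambda{\kappa_i^2}\Big)\,,\qquad\Phi_n(t):=\frac2\pi\sum_{i\leqslant n}\arctan\frac t{\kappa_i}\,,
\]
and write $P:=P_\infty$, $\Phi:=\Phi_\infty$. With $\ell_t(s):=\log|1-t^2/s^2|$, Poisson's formula gives
\[
 \log P_n(t^2)=\int_0^\infty\ell_t(s)\,\ud\Phi_n(s)\,.
\]
We have $0<\Phi_n'\leqslant\Phi'\leqslant\Phi'(0)<\infty$, while $\Phi(t)\to\infty$ and $\Phi'(t)\to0$ as $t\to\infty$. Hence the intervals $\{t\,|\,k\leqslant\Phi(t)\leqslant k+\frac12\}$, and the gaps between them, have lengths tending to infinity.

By \eqref{eq:thick}, for all $k$ from some $k_0$ on, we can choose $y_k\geqslant4$ in the $k$-th interval so that
\begin{itemize}
\item $y_k^2\in Z(w)$ and $\beta_w(y_k^2)\geqslant y_k^{-K}$;
\item all the points $y_k$ and $\sqrt{x_l}$ are at mutual distance at least $3$.
\end{itemize}
Let $Y:=\{y_k^2\,|\,k\geqslant k_0\}$. For $k_0\leqslant k<n\leqslant\infty$ define $y_{n,k}$ by $\Phi_n(y_{n,k})=\Phi(y_k)$, and put
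\[
 F_n(\lambda):=\prod_{k_0\leqslant k<n}(1-\lambda/y_{n,k}^2)\,,\qquad F:=F_\infty\,.
\]
Since $y_{n,k}\downarrow y_k$ and $\sum_ky_k^{-2}<\infty$, the polynomials $F_n$ are locally uniformly bounded and converge pointwise to $F$.

The counting function $\mathcal N_n$ of the points $y_{n,k}$ satisfies $|\mathcal N_n-\Phi_n|\leqslant k_0+1$, and
\[
 \log|F_n(t^2)|-\log P_n(t^2)=\int_0^\infty\ell_t\,\ud(\mathcal N_n-\Phi_n)\,.
\]
Let $t\geqslant4$. On each of $[1,t-1]$ and $[t+1,\infty)$ the function $\ell_t$ is monotone and $O(\log t)$. By integration by parts, these intervals contribute $O(\log t)$, uniformly in $n$. The integral of $|\ell_t|\,\ud\Phi_n$ over $(0,1)\cup(t-1,t+1)$ is also $O(\log t)$. There is no $y_{n,k}$ in $(0,1)$, and those in $(t-1,t+1)$ give negative terms. We conclude that, with $C$ independent of $n$,
\begin{equation}\label{eq:F}
\begin{aligned}
 |F_n(\lambda)|&\leqslant C(1+\lambda)^CP(\lambda)&&\text{for }\lambda\geqslant0\,,\\
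 |F(t^2)|&\geqslant t^{-C}P(t^2)&&\text{for $t\geqslant4$ with }\inf_k|t-y_k|\geqslant1\,.
\end{aligned}
\end{equation}

\emph{Step 3: the initial error.} Let $D:=\Lambda F$, with zero set $X:=\{x_k\,|\,k\geqslant1\}\cup Y\subset Z(w)$. By \eqref{eq:Lambda} and \eqref{eq:F}, for every $j$ we have $|D(t^2)|\geqslant t^jP(t^2)$ for all large $t$ at distance at least $1$ from $\sqrt X$.

For $x\in X$, the function $\log|D(\lambda)/(\lambda-x)|$ is concave between the neighbouring zeros. Its value at $x$ is thus at least the smaller of its values at $(\sqrt x\pm1)^2$. Since $\frac{\ud}{\ud t}\log P(t^2)$ is bounded, it follows that, for every $j$,
\begin{equation}\label{eq:Dprime}
 |D'(x)|\geqslant x^jP(x)\qquad\text{for all large }x\in X\,.
\end{equation}

Let $p\in\lambda\PP$. As $|D(z)|\geqslant|D(|z|)|$, the integral of $p(z)/(zD(z)(z-\lambda))$ over $|z|=t^2$ tends to zero when $t\to\infty$ at distance at least $1$ from $\sqrt X$. By the residue theorem,
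\[
 \frac{p(\lambda)}{D(\lambda)}=\sum_{x\in X}\frac{p(x)}{xD'(x)}\,\phi_x(\lambda)\,,\qquad\lambda\notin X\,.
\]
The norms $\|\phi_x\|_{L^2(\tau)}$ grow at most polynomially on $X$. By \eqref{eq:Dprime} the series therefore converges absolutely in $L^2(\tau)$. Every $\phi_x$ has zero integral, so
\begin{equation}\label{eq:orth}
 \int\frac pD\,\ud\tau=0\qquad\forall p\in\lambda\PP\,.
\end{equation}
For $p=\lambda^jP_n$ with $j\geqslant1$, \eqref{eq:Dprime} bounds the norm of the series uniformly in $n$. By monotone convergence,
\begin{equation}\label{eq:weighted}
 \lambda^jP/D\in L^2(\tau)\qquad\forall j\geqslant1\,.
\end{equation}

Now $\tau(X)=0$, and $P/D$ is bounded near the origin. Hence \eqref{eq:weighted} shows that $e:=D(A)^{-1}w$ is well defined and belongs to $C^\infty(A)\cap(\ker A)^\perp\cap\cD(P(A))$. In case (ii), the inequality $\lambda^n\leqslant(\kappa_1\cdots\kappa_n)^2P(\lambda)$ gives \eqref{eq:class}.

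\emph{Step 4: the limit.} We have $\tau_e=D^{-2}\tau$, so \eqref{eq:orth} says that $D\perp\lambda\PP$ in $L^2(\tau_e)$. By \eqref{eq:F}, \eqref{eq:weighted} and dominated convergence, $\Lambda_lF_n\to\Lambda_lF$ in $L^2(\tau_e)$ as $n\to\infty$, for each fixed $l$. By \eqref{eq:weak}, $\Lambda_lF\to D$ weakly in $L^2(\tau_e)$ as $l\to\infty$.

The polynomials $\Lambda_lF_n$ equal $1$ at the origin, and closed subspaces are weakly closed. Hence $1-D\in\overline{\lambda\PP}$. So $D$ is the projection of $1$ onto $(\lambda\PP)^\perp$, which means that $s_N\to D$ in $L^2(\tau_e)$. Thus $A^{\xi/2}s_N(A)e\to A^{\xi/2}w$. By Proposition \ref{prop:direct} and the injectivity of $A^{\xi/2}$ on $\cH_\xi$, we get $s_N(A)e\to w$.
\end{proof}

For a discrete spectrum, the weights can be read off from the reciprocal of $G_w$.

\begin{lemma}\label{lem:Herglotz}
Assume that $\spec A$ has finitely many points in each bounded interval. Let $w\in\cH_\xi\setminus\{0\}$ and $m:=\int\lambda\,\ud\tau_w\in(0,\infty]$. Then $Z(w)$ consists of one point between each two consecutive atoms of $\tau_w$, and, with $1/\infty=0$,
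\begin{equation}\label{eq:Herglotz}
 H(z):=-\frac1{G_w(z)}=H(0)+\frac zm+\sum_{x\in Z(w)}\beta_w(x)\,\frac z{x-z}\,.
\end{equation}
\end{lemma}

\begin{proof}
The function $G_w$ is meromorphic and maps the upper half-plane into itself. It is positive to the left of the first atom, and negative to the right of the last one, if there is a last one. Between consecutive atoms it increases from $-\infty$ to $+\infty$. This gives the description of $Z(w)$.

The function $H$ also maps the upper half-plane into itself. Its Herglotz representation therefore reads
\[
 H(z)=H(0)+bz+\sum_{x\in Z(w)}\frac1{G_w'(x)}\Big(\frac1{x-z}-\frac1x\Big)\,.
\]
Here $b=\lim_{t\to\infty}(tG_w(-t))^{-1}=1/m$, and $xG_w'(x)=\int(\phi_x^2-\phi_x)\,\ud\tau_w=1/\beta_w(x)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:ceiling}--\ref{thm:window} and additional observations}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:ceiling}]
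Convergence is part of Proposition \ref{prop:direct}. Since $f$ is smooth, it remains to exclude that a spurious $w$ has $\int\lambda^2\,\ud\tau_w<\infty$. The identities
\[
 \phi_x\phi_y=\frac{x\phi_x-y\phi_y}{x-y}\,,\qquad\lambda\phi_x=\lambda+x\phi_x
\]
show that the $\phi_x$, $x\in Z(w)$, are mutually orthogonal in $L^2(\tau_w)$, and that $\int\lambda\phi_x\,\ud\tau_w=m:=\int\lambda\,\ud\tau_w>0$. Bessel's inequality then gives
\[
 m^2\sum_{x\in Z(w)}\beta_w(x)\leqslant\int\lambda^2\,\ud\tau_w<\infty\,.
\]
This contradicts Proposition \ref{prop:direct}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We use repeatedly that $-1\leqslant\phi_x(\lambda)\leqslant0$ for $0\leqslant\lambda\leqslant x/2$, and $1\leqslant\phi_x(\lambda)\leqslant2$ for $\lambda\geqslant2x$. The non-zero vectors with bounded spectral support are dense in $\cH_\xi$. Fix one of them, $w_0$, supported in $(0,a_1]$ with $a_1\geqslant1$.

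(i) Let $\gamma:=r-\xi$. Put $\theta(b):=b^{-\gamma}\log b$ if $\gamma>0$, and $\theta(b):=1/\log b$ if $\gamma=0$. Then $\theta(b)\to0$ and $b^2\theta(b)\to\infty$ as $b\to\infty$. Fix $\theta_0>0$.

Suppose that $w_0,\dots,w_{j-1}$ have been chosen with spectral support in $(0,a_j]$, and let $m_j$ be the first moment of $\tau_{w_0+\cdots+w_{j-1}}$. Choose $b_j\geqslant4a_j$, with $b_j+\frac12\in\spec A$, so large that $\theta_j:=\theta(b_j)$ satisfies
\[
 \theta_j\leqslant\frac{\theta_{j-1}}2\,,\qquad\theta_j<\frac{m_j}{8a_j}\,,\qquad\theta_jb_j^2>8m_j+m_j^2\,.
\]
Take $w_j\in\ran E([b_j,b_j+1])$ with $\|A^{\xi/2}w_j\|^2=\theta_j$, and put $a_{j+1}:=b_j+1$. The vector $w:=\sum_{j\geqslant0}w_j$ satisfies $\|w-w_0\|_\xi^2\leqslant2\theta_0$. Since $b_j\geqslant4^j$, it also satisfies $r(w)=r$.

For $x\in[2a_j,b_j-1]$, the contribution of $(0,a_j]$ to $G_w(x)$ lies between $-2m_j/x$ and $-m_j/x$. Hence
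\[
 G_w(2a_j)\leqslant-\frac{m_j}{2a_j}+4\theta_j<0\,,\qquad G_w(b_j-1)\geqslant\frac{\theta_jb_j}2-\frac{4m_j}{b_j}>0\,.
\]
So there is a point $x\in Z(w)\cap(2a_j,b_j-1)$.

On the support of $\tau_w$ we have $|\phi_x|\leqslant2$, except possibly on $I:=[b_j,b_j+1]$ when $x>b_j/2$. In that case $G_w(x)=0$ gives $\theta_j\min_I\phi_x\leqslant4m_j/b_j$, and $\max_I\phi_x\leqslant2\min_I\phi_x$. Thus
\[
 \int_I\phi_x^2\,\ud\tau_w\leqslant\frac{64\,m_j^2}{\theta_jb_j^2}\leqslant64\,.
\]
This verifies \eqref{eq:suff}, so $w$ is spurious. As $w_0$ and $\theta_0$ were arbitrary, (i) follows.

(ii) Suppose that $\spec A$ contains no half-line. Let $U_n$ be the set of $w\in\cH_\xi$ for which some $x\in(n,\infty)\setminus\spec A$ satisfies
\[
 G_w(x)=0\,,\qquad\|\phi_x\|_{L^2(\tau_w)}<2\|w\|_\xi\,.
\]
Off the spectrum these quantities are jointly continuous in $(x,w)$, and $G_w'>0$ for $w\neq0$. Hence $U_n$ is open.

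To see that it is dense, take a large $x\notin\spec A$. Then $-G_{w_0}(x)$ is positive and $O(1/x)$. Choose $v$ with spectral support in $[2x,\infty)$, scaled so that $G_v(x)=-G_{w_0}(x)$. Then $w_0+v\in U_n$ and $\|v\|_\xi^2\leqslant2G_v(x)=O(1/x)$. Every element of the dense $G_\delta$ set $\bigcap_nU_n$ satisfies \eqref{eq:suff}, and is therefore spurious.

Suppose now that $[R,\infty)\subset\spec A$, with $R\geqslant1$. If $w$ is spurious, then $Z(w)$ is unbounded. So $w$ lies in one of the sets
\[
 V_n:=\Big\{w\in\cH_\xi\,\Big|\,\int\frac{\ud\tau_w(\lambda)}{(\lambda-x)^2}\leqslant n\ \text{ for some }x\in[R,n]\Big\}\,,\qquad n>R\,.
\]
The integral is lower semicontinuous in $(x,w)$, being the supremum over $\varepsilon>0$ of the integrals of $((\lambda-x)^2+\varepsilon)^{-1}$. Thus $V_n$ is closed.

Given $w$ and $\varepsilon>0$, divide $(R,n)$ into $M$ equal open intervals $I_k$. Choose $v_k\in\ran E(I_k)$ with $\|A^{\xi/2}v_k\|^2=\varepsilon/M$ and $\mathrm{Re}\,\langle A^{\xi/2}w,A^{\xi/2}v_k\rangle\geqslant0$. The vector $w':=w+\sum_kv_k$ satisfies $\|w'-w\|_\xi^2\leqslant2\varepsilon$ and $\tau_{w'}(I_k)\geqslant\varepsilon/M$. Its integral is thus at least $\varepsilon M/n^2$ for every $x\in[R,n]$. For large $M$ we get $w'\notin V_n$, so $V_n$ is nowhere dense.
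\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}(i)]
Let $T(t):=\tau_w((t,\infty))$. We show that \eqref{eq:tail} implies \eqref{eq:suff}. By Lemma \ref{lem:Herglotz}, $Z(w)$ is infinite and has $O(t^\alpha)$ points below $t$. Since $\alpha<1$, this gives $\sum_{x\in Z(w)}t/(x+t)=O(t^\alpha)$. If \eqref{eq:suff} fails, then $\beta_w(x)\to0$ along $Z(w)$, and \eqref{eq:Herglotz} yields
\begin{equation}\label{eq:small}
 \frac1{G_w(-t)}-\frac tm=\frac1{G_w(0)}+\sum_{x\in Z(w)}\beta_w(x)\frac t{x+t}=o(t^\alpha)\,.
\end{equation}

If $m=\infty$, this contradicts the first condition in \eqref{eq:tail}, which gives
\[
 G_w(-t)\leqslant\frac1t\int_0^tT(s)\,\ud s=O(t^{-\alpha})\,.
\]
If $m<\infty$, then $G_w(-t)\leqslant m/t$, and the left-hand side of \eqref{eq:small} equals
\[
 \frac1{m\,G_w(-t)}\int\frac{\lambda^2}{\lambda+t}\,\ud\tau_w\geqslant\frac{t^2\,T(t)}{2m^2}\,.
\]
Hence $T(t)=o(t^{\alpha-2})$, against the second condition. So \eqref{eq:suff} holds, and $w$ is spurious.

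For the last assertion, note that $r(w)>\xi+\alpha$ implies $T(t)=O(t^{-\alpha})$, and that $T(t)=o(t^{\alpha-2})$ implies $r(w)\geqslant\xi+2-\alpha$.
\end{proof}

The counterexamples in part (ii) rest on the following obstruction: the algorithm cannot use many zeros from a few narrow clusters.

\begin{lemma}\label{lem:clusters}
Let $J_j:=[S_j,2S_j]$, where $\log_2S_j=j^2+O(j)$ and $S_{j+1}/S_j\to\infty$. Let $w\in\cH_\xi\setminus\{0\}$ and $\varepsilon>0$. If every sufficiently large $x\in Z(w)$ lies in $\bigcup_jJ_j$ and has $\beta_w(x)\leqslant x^{-\varepsilon}$, then $w$ is not spurious.
\end{lemma}

\begin{proof}
Suppose that it is, and take $X$ and $D$ from Proposition \ref{prop:direct}. Let $n_j$ be the number of points of $X$ in $J_j$, and $N_j$ the number in $(0,2S_j]$. For large $j$ we have $N_j=N_{j-1}+n_j$, and Proposition \ref{prop:direct}(i) gives
\[
 1\leqslant|xD'(x)|=\prod_{y\in X\setminus\{x\}}|1-x/y|\qquad\forall x\in X\cap J_j\,.
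\]
Multiply these $n_j$ inequalities. Each unordered pair $x,y\in X\cap J_j$ contributes $(x-y)^2/(xy)\leqslant\frac12$. Each factor with $y>2S_j$ is at most $1$. Each factor with $y<S_j$ is at most $2S_j/\min X\leqslant2^{Cj^2}$. Therefore
\[
 \tfrac12n_j(n_j-1)\leqslant Cj^2N_{j-1}n_j\,,\qquad\text{whence}\qquad N_j+1\leqslant Cj^2(N_{j-1}+1)\,.
\]
So $N_j\leqslant2^{Cj\log j}$, and $\sum_{x\in X}\beta_w(x)\leqslant C+\sum_jN_jS_j^{-\varepsilon}<\infty$. This contradicts Proposition \ref{prop:direct}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}(ii)]
Any finite measure carried by the positive eigenvalues is $\tau_w$ for some $w\in\cH_\xi$. It thus suffices to construct measures.

For large $R$, let $\varpi_R$ be the uniform probability measure on the eigenvalues in $[R,\frac54R]$. Their number is comparable to $R^\alpha$, and their spacing to $R^{1-\alpha}$. Let $x>0$ be at distance $\delta>0$ from the support of $\varpi_R$. Summing over the atoms in order of distance from $x$, or keeping only the nearest one, we obtain
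\begin{equation}\label{eq:block}
 \int|\phi_x|\,\ud\varpi_R\leqslant C\Big(\log R+\frac{R^{1-\alpha}}\delta\Big)\,,\qquad\int\phi_x^2\,\ud\varpi_R\geqslant cR^\alpha\Big(\frac{R^{1-\alpha}}\delta\Big)^2 .
\end{equation}
Let $R_j$ be the first eigenvalue above $2^{j^2}$, so that $R_j\sim2^{j^2}$. Put $\gamma:=r-\xi$ and $\theta_j:=R_j^{-\gamma}$. The sums below start from a large index.

\emph{The case $2-\alpha<\gamma<2$.} Take $\tau_w:=\sum_j\theta_j\varpi_{R_j}$. Then $r(w)=r$, and $m=\int\lambda\,\ud\tau_w<\infty$ because $\gamma>1$. Let $J_j:=[\frac34R_j,\frac32R_j]$.

If $x\notin J_j$, then $|x\phi_x(\lambda)|\leqslant6\lambda$ on the support of $\varpi_{R_j}$. Also $x\phi_x(\lambda)\to-\lambda$ as $x\to\infty$. By dominated convergence, the terms with $x\notin J_j$ contribute $-(m+o(1))/x$ to $G_w(x)$. Hence every large $x\in Z(w)$ lies in some $J_j$, and
\[
 \theta_j\int\phi_x\,\ud\varpi_{R_j}\geqslant c/R_j\,.
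\]
The first bound in \eqref{eq:block} now forces $R_j^{1-\alpha}/\delta\geqslant cR_j^{\gamma-1}$. The second gives $\beta_w(x)\leqslant CR_j^{2-\alpha-\gamma}$. The exponent is negative, so Lemma \ref{lem:clusters} applies.

\emph{The case $0<\gamma<\alpha$.} Put $Q_j:=R_j\theta_j/\theta_{j+1}=R_j^{1-\gamma}R_{j+1}^\gamma$. Both $Q_j/R_j$ and $R_{j+1}/Q_j$ tend to infinity. Take
\[
 \tau_w:=\sum_j\big(\theta_j\,\delta_{R_j}+j^{-3}\theta_{j+1}\,\varpi_{0.9Q_j}\big)\,,
\]
where $\delta_{R_j}$ is the unit mass at $R_j$. Again $r(w)=r$. The point masses alone would create zeros of large weight near the $Q_j$, and the second terms spread that weight over many zeros.

Let $x\in Z(w)\cap(R_j,R_{j+1})$, and let $\delta$ be the distance from $x$ to the support of $\varpi_{0.9Q_j}$. We claim that $\delta=O(Q_j^{1-\alpha})$. We may assume that $\delta\geqslant Q_j^{1-\alpha}$. The contributions to $G_w(x)$, apart from those of the atoms $R_j$ and $R_{j+1}$, are then as follows.
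\begin{itemize}
\item The term with $\varpi_{0.9Q_j}$ gives $O(\theta_{j+1}/j)$, by \eqref{eq:block}.
\item The mass below $R_j$ has first moment $O(\sum_{i<j}\theta_iR_i)=o(\theta_jR_j)$, so it gives $o(\theta_jR_j)/(x-R_j)$.
\item The mass above $R_{j+1}$ is $o(\theta_{j+1})$, and there $0<\phi_x\leqslant\phi_x(R_{j+1})$.
\end{itemize}
Since $\theta_jR_j=\theta_{j+1}Q_j$ and $\phi_x(R_{j+1})\geqslant1$, the equation $G_w(x)=0$ becomes
\[
 \frac{Q_j}{x-R_j}=(1+o(1))\,\frac{R_{j+1}}{R_{j+1}-x}\,.
\]
This forces $x=(1+o(1))Q_j$. Such an $x$ lies between two consecutive atoms of $\varpi_{0.9Q_j}$, which proves the claim.

Thus, for large $j$, $x\in J_j:=[\frac34Q_j,\frac32Q_j]$. By \eqref{eq:block},
\[
 \beta_w(x)\leqslant Cj^3\,\theta_{j+1}^{-1}\,Q_j^{-\alpha}=2^{(\gamma-\alpha+o(1))j^2},
\]
and Lemma \ref{lem:clusters} applies again.
\end{proof}

\begin{remark}\label{rem:Carleman}
Let $\xi=1$, and let $e$ satisfy \eqref{eq:class} with a non-decreasing sequence such that $\sum_n\kappa_n^{-1}=\infty$. The moments $M_k$ of $\tau_e$ obey $M_{2n-1}=\|A^ne\|^2\leqslant C\kappa_n^{4n}$. Hence $M_{2n-1}^{-1/(4n-2)}\geqslant c/\kappa_n$ whenever $\kappa_n\leqslant2^n$, and the other indices contribute a finite amount to $\sum_n\kappa_n^{-1}$. So $\sum_kM_k^{-1/(2k)}=\infty$. By Carleman's criterion for the Stieltjes problem \cite{Akh,Si}, no other measure on $[0,\infty)$ has these moments. Proposition \ref{prop:direct}(iii) then shows that the iterates converge to $f$.
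\end{remark}

\begin{remark}
Let $A$ be unbounded, $\xi=1$ and $f^{[0]}=0$. By Theorem \ref{thm:all}(i), there is a smooth datum $g$ whose iterates have a wrong limit $u\in\cD(A)$. Then $u$ lies in the closure $\overline{\mathcal K}$ of $\mathrm{span}\{A^kg\,|\,k\geqslant0\}$. The residual $Au-g$ is non-zero, and it is orthogonal to $\overline{\mathcal K}$ because $D\perp\lambda\PP$ in $L^2(\tau_e)$. Hence $Au\notin\overline{\mathcal K}$. This phenomenon, called Krylov escape in \cite{CM2}, therefore occurs for every unbounded non-negative self-adjoint operator.
\end{remark}

\begin{remark}
The necessary conditions of Proposition \ref{prop:direct} and the sufficient condition \eqref{eq:suff} do not coincide. They decide all the cases stated in Section \ref{sec:main}, but we do not have an explicit test for an arbitrary vector and an arbitrary operator.
\end{remark}

\section{The Laplacian on an interval}\label{sec:model}

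In this section $A=-\ud^2/\ud s^2$ on $L^2(0,\pi)$ with Dirichlet conditions, and $\xi=1$.

\begin{proof}[Proof of Theorem \ref{thm:model}]
The domain $\cD(A^{3/2})$ consists of the functions whose odd periodic extension is locally in $H^3$. For piecewise smooth $w$, this means that the extension is $C^2$. In that case $w$ is not spurious, by Theorem \ref{thm:ceiling}.

Otherwise, let $q\in\{1,2\}$ be the lowest order of a derivative of the extension that has jumps. Call the jumps $h_l\neq0$, located at points $t_l$ that are distinct modulo $2\pi$. Integration by parts in the Fourier coefficients gives
\[
 \tau_w(\{k^2\})=c\,k^{-2q}\,\big|S(k)+O(1/k)\big|^2,\qquad S(k):=\sum_lh_l\exp(-\mathrm ikt_l)\,.
\]
As $L\to\infty$, the mean of $|S(k)|^2$ over $L$ consecutive integers tends to $\sum_l|h_l|^2$, uniformly in their position. Hence there is an $L$ such that any $L$ consecutive large integers include a $k$ with
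\begin{equation}\label{eq:heavy}
 \tau_w(\{k^2\})\geqslant c\,k^{-2q}.
\end{equation}
It follows that $\tau_w((t,\infty))\asymp t^{1/2-q}$. For both values of $q$, this gives \eqref{eq:tail} with $\alpha=\frac12$. By the proof of Theorem \ref{thm:window}(i), \eqref{eq:suff} holds and $w$ is spurious. This proves (i).

For (ii), it remains to check \eqref{eq:thick}. For large $t$, the interval $[t,t+2L]$ contains two integers satisfying \eqref{eq:heavy}. Call their squares $a<b$. The function $H$ of \eqref{eq:Herglotz} vanishes at $a$ and $b$, and
\[
 \frac1m+\sum_{x\in Z(w)}\frac{x\beta_w(x)}{(x-a)^2}=H'(a)=\frac1{a\,\tau_w(\{a\})}\leqslant Cb\,.
\]
The same bound holds for $H'(b)$. Therefore
\begin{equation}\label{eq:dist}
 \min\{|x-a|,|x-b|\}\geqslant c\,\big(x\beta_w(x)/b\big)^{1/2}\qquad\forall x\in Z(w)\,.
\end{equation}
Moreover,
\[
 0=\frac{H(b)-H(a)}{b-a}=\frac1m+\sum_{x\in Z(w)}\frac{x\beta_w(x)}{(x-a)(x-b)}\,.
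\]
The terms with $x\notin(a,b)$ are positive, and the smallest point of $Z(w)$ alone contributes at least $cb^{-2}$. There are at most $2L$ points of $Z(w)$ in $(a,b)$. So one of them satisfies
\[
 cb^{-2}\leqslant\frac{x\beta_w(x)}{(x-a)(b-x)}\leqslant C\big(b\,x\,\beta_w(x)\big)^{1/2},
\]
where we used \eqref{eq:dist} and $\max\{x-a,b-x\}\geqslant\frac12$. Thus $\beta_w(x)\geqslant cb^{-6}$. This proves \eqref{eq:thick}, and Proposition \ref{prop:inverse}(ii) completes the proof.
\end{proof}

\begin{remark}
For the tent function $w(s)=\min\{s,\pi-s\}$ the construction is explicit. The measure $\tau_w$ is a multiple of $\sum_{k\text{ odd}}k^{-2}\delta_{k^2}$. So $G_w(z)$ is a multiple of $z^{-1/2}\tan(\pi\sqrt z/2)$, and $Z(w)=\{4n^2\,|\,n\geqslant1\}$. For $x=4n^2$, the function $\phi_x(A)w$ is symmetric about $\pi/2$ and equals $(-1)^n\sin(2ns)/(2n)$ on $[0,\pi/2]$. Hence $\beta_w(x)=2/\pi$.

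Take $x_k=4^{k+1}$ in Proposition \ref{prop:inverse}(i), and use \eqref{eq:pf} with $n=0$ and $M\to\infty$. We obtain $e(\pi-s)=e(s)$ and
\[
 e(s)=s-\sum_{k=1}^\infty\frac{\sin(2^{k+1}s)}{2^{k+1}}\prod_{\substack{l\geqslant1\\ l\neq k}}\frac1{1-4^{k-l}}\,,\qquad0\leqslant s\leqslant\frac\pi2\,.
\]
This function belongs to $C^\infty(A)$. Started from it, the conjugate gradient iterates for $-f''=0$, $f(0)=f(\pi)=0$, converge in $H^1_0(0,\pi)$ to the tent function.
\end{remark}

\end{document}
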